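\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{Tr}

\title[Optimal expanders from designs: a short proof]{Optimal quantum (tensor product) expanders from exact unitary designs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lancien proved that, for fixed $k$ and $\epsilon>0$, drawing $d\geq(\log n)^{4+\epsilon}$ independent unitaries from an exact $2k$-design on $U(n)$ gives with high probability a $k$-copy tensor product expander with the optimal parameter $(2+o(1))/\sqrt d$. We give a short proof of this theorem, using only conditional expectations, Bessel's inequality and elementary representation theory. It needs no comparison with a Gaussian model, no free probability and no Weingarten calculus, and it gives the same conclusion whenever $k\log n=o(\min(\sqrt d,n))$. The main step adapts to the unitaries themselves a method that Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang developed for Gaussian matrices.
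\end{abstract}

\maketitle

\section{Background and tools}

\subsection{Mixtures of tensor power unitaries and their matrix versions} \hfill\vspace{0.1cm}

Throughout, $n\geq2$ and $k,d\geq1$ are integers. To unitaries $U_1,\ldots,U_d\in U(n)$ we associate the quantum channel
\begin{equation} \label{eq:Phi}
\Phi:Y\in\mathcal M_{n^k}(\C)\mapsto\frac1d\sum_{s=1}^dU_s^{\otimes k}YU_s^{*\otimes k}\in\mathcal M_{n^k}(\C).
\end{equation}
It is meant to approximate the channel $\Pi^{(k)}$ obtained by averaging over the Haar measure $\mu_H$ instead of over the $U_s$'s. When matrices are viewed as vectors, conjugation by $U^{\otimes k}$ becomes the unitary representation
\[ \pi_k(U):=U^{\otimes k}\otimes\overline U^{\otimes k} \]
of $U(n)$ on $\C^{n^{2k}}$. The channel $\Pi^{(k)}$ becomes $P^{(k)}:=\E_{U\sim\mu_H}\pi_k(U)$, the orthogonal projector onto the vectors fixed by $\pi_k$. We write $\|\cdot\|_\infty$ for the operator norm, which for maps on matrices is taken with respect to the Hilbert--Schmidt norm. Thus
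\begin{equation} \label{eq:X}
\big\|\Phi-\Pi^{(k)}\big\|_\infty=\|X\|_\infty,\quad\text{where}\quad X:=\frac1d\sum_{s=1}^d\pi_k(U_s)-P^{(k)}.
\end{equation}

\subsection{Designs and expanders}

\begin{definition}[Unitary design]
A probability measure $\mu$ on $U(n)$ is an (exact) $t$-design if $\E_{U\sim\mu}\pi_t(U)=P^{(t)}$.
\end{definition}

Equivalently, $\mu$ and $\mu_H$ give the same average to every polynomial of bidegree $(t,t)$, that is, homogeneous of degree $t$ in the entries of $U$ and of degree $t$ in their conjugates. Multiplying by powers of $\tr(UU^*)/n=1$ shows that they then agree in bidegree $(t',t')$ for all $t'\leq t$.

\begin{definition}[Tensor product expander \cite{HH}]
The family $U_1,\ldots,U_d$, or the channel $\Phi$, is a $(d,\lambda)$ $k$-copy tensor product expander if $\|\Phi-\Pi^{(k)}\|_\infty\leq\lambda$.
\end{definition}

For $k=1$ one speaks of a quantum expander. As in \cite{Lancien}, a sequence of expanders is called optimal if $\lambda\leq(2+o(1))/\sqrt d$. The name comes from lower bounds of Alon--Boppana type (see \cite{Hastings} and \cite[Section 1.3]{Lancien}), which we will not need.

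\subsection{The problem, earlier proofs and main results} \hfill\vspace{0.1cm}

Hastings \cite{Hastings} showed that independent Haar unitaries, together with their adjoints, form optimal quantum expanders. Tensor powers of Haar unitaries were studied by Hastings and Harrow \cite{HH}, and later by Bordenave and Collins \cite{BC}. Lancien \cite[Theorems 2.4 and 3.4]{Lancien} then proved that the Haar measure can be replaced by any $2k$-design. For fixed $k$ and $\epsilon>0$, and $d\geq(\log n)^{4+\epsilon}$ independent samples, her theorem gives
\begin{equation} \label{eq:Lancien}
\|X\|_\infty\leq\frac2{\sqrt d}\left(1+O\left((\log n)^{-\epsilon/6}\right)\right),
\end{equation}
both in expectation and with probability at least $1-n^{-k}$.

That proof has three layers. The universality principle of Brailovskaya and van Handel \cite{BvH} compares $X$ with a Gaussian matrix. The theory of Bandeira, Boedihardjo and van Handel \cite{BBvH} compares the Gaussian matrix with a free operator, provided that its covariance is small. The covariance is then estimated by Weingarten calculus. The first two layers have since been simplified. Tropp gave a new proof of universality \cite{Tropp1}, as well as a sharper one-sided Gaussian comparison that rests on Stahl's theorem \cite{Tropp2}. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} found a short proof of the Gaussian norm bound. For non-Gaussian sums they refer to universality, and announce an operator-theoretic treatment as forthcoming work.

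Here we replace all three layers by one direct moment estimate. For $d$ independent samples from a $2k$-design, and all $n\geq2$ and $k,d\geq1$, we prove that
\[ \E\|X\|_\infty\leq\frac{2e^{2\delta}}{\sqrt d}\quad\text{and}\quad\P\left(\|X\|_\infty\leq\frac{2e^{3\delta}}{\sqrt d}\right)\geq1-\frac1{n^{2k}},\quad\text{where}\quad\delta^2=k\log n\left(\frac1{\sqrt d}+\frac1n\right). \]
This is Theorem \ref{th:main}, and \eqref{eq:Lancien} is deduced from it in Corollary \ref{cor:channel}. For fixed $k$, optimal expansion therefore holds as soon as $d\gg(\log n)^2$. This wider range can also be reached by using \cite[Corollary 1.4]{Tropp2} in the earlier argument, so our contribution lies mainly in the proof.

\subsection{Strategy and key estimate} \hfill\vspace{0.1cm}

Splitting $\pi_k$ into irreducible representations makes $X$ block diagonal. Each non-trivial block is an average of independent unitaries whose entries are centered and orthogonal in $L^2$. These properties suffice for the following bound, which we prove in Section \ref{sec:moments}.

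\begin{theorem}[Moments of a sum of independent unitaries] \label{th:moments}
Let $W_1,\ldots,W_d\in U(N)$ be independent random unitaries, each of which satisfies
\begin{equation} \label{eq:iso}
\E\,W=0\quad\text{and}\quad\E\left(W_{ab}\overline{W_{a'b'}}\right)=\frac{\delta_{aa'}\delta_{bb'}}N\quad\text{for all }1\leq a,b,a',b'\leq N.
\end{equation}
Set $S=W_1+\cdots+W_d$. Then, for every integer $p\geq1$,
\[ \E\tr\left((S^*S)^p\right)\leq N\Lambda^{2p},\quad\text{where}\quad\Lambda:=2\sqrt{d\left(1+\frac pN\right)}+p. \]
\end{theorem}

To prove it, we let $S$ act by multiplication on random vectors of degree at most $p$ in the $W_s$'s, and cut this operator into three pieces. Two of them are sums of $d$ almost orthogonal terms, and contribute about $\sqrt d$ each. The third contributes at most $p$.

The idea of bounding such a multiplication operator in low degree, through its creation and annihilation parts, is that of \cite[Section 2]{BKNPW}. Section 1.3 of that paper describes related arguments of Caspers and Chen, of Basu, Kothari and Midha, and of Heidary. Our estimate of cross terms is the counterpart of \cite[Proposition 1.3]{BKNPW}. The difference is that we build the pieces from conditional expectations rather than Hermite polynomials. The whole cost of not being Gaussian is then the third piece, which is bounded in one line. Three-term splittings of this kind are familiar in quantum probability \cite{Meyer}. The reduction to irreducible blocks is also standard: see \cite{DS} for moment operators on $U(n)$, and \cite[Section 3.2]{BvH} for the role of large irreducible representations in random Cayley graphs.

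\section{Sums of independent unitaries with orthogonal entries}
\label{sec:moments}

\subsection{Two estimates in low degree} \hfill\vspace{0.1cm}

Let $W_1,\ldots,W_d$ be as in Theorem \ref{th:moments}. We work in the Hilbert space of square-integrable $\C^N$-valued functions $f$ of $(W_1,\ldots,W_d)$, with inner product $\langle g,f\rangle=\E(g^*f)$ and norm $\|f\|$. Let $E_s$ denote averaging over $W_s$ alone, and set $F_s=I-E_s$. By independence, all these operators are commuting orthogonal projectors. We also write $W_s$ for the unitary operator $f\mapsto W_sf$. Since $E_sf$ does not depend on $W_s$, and $\E\,W_s=0$, we have
\begin{equation} \label{eq:EWE}
E_sW_sE_s=0.
\end{equation}

Say that $f$ has \emph{degree at most $p$} if it is a sum of square-integrable functions that each depend on at most $p$ of the $W_s$'s. Multiplication by $S$ or $S^*$ raises the degree by at most $1$. The first lemma is the classical bound of total influence by degree, which comes from the Hoeffding--Efron--Stein decomposition \cite{ES}.

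\begin{lemma} \label{lem:degree}
If $f$ has degree at most $p$, then $\sum_{s=1}^d\|F_sf\|^2\leq p\|f\|^2$.
\end{lemma}

\begin{proof}
Expanding $I=\prod_s(E_s+F_s)$ writes $f$ as the orthogonal sum of the functions $f_A=\prod_{s\in A}F_s\prod_{s\notin A}E_s\,f$, for $A\subset\{1,\ldots,d\}$. As $F_s$ kills functions that do not depend on $W_s$, we have $f_A=0$ when $|A|>p$. Hence $\sum_s\|F_sf\|^2=\sum_A|A|\,\|f_A\|^2\leq p\|f\|^2$.
\end{proof}

\begin{lemma} \label{lem:orth}
If $f$ has degree at most $p$, then
\[ \bigg\|\sum_{s=1}^dW_sE_sf\bigg\|^2\leq d\left(1+\frac pN\right)\|f\|^2. \]
The same holds with $W_s^*$ in place of $W_s$.
\end{lemma}

\begin{proof}
Expand the square. Each of the $d$ diagonal terms is $\|E_sf\|^2\leq\|f\|^2$. For $s\neq t$, set $g=E_sF_tf$ and $h=E_tF_sf$, so that $E_sf=g+E_sE_tf$ and $E_tf=h+E_sE_tf$. Then
\[ \langle W_sE_sf,W_tE_tf\rangle=\langle W_sg,W_tE_tf\rangle=\langle W_sg,W_th\rangle. \]
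The first equality holds because $W_sE_sE_tf$ does not depend on $W_t$, while $W_tE_tf$ is killed by $E_t$, by \eqref{eq:EWE}. The second holds because $W_tE_sE_tf$ does not depend on $W_s$, while $W_sg$ is killed by $E_s$.

Now $g$ does not depend on $W_s$ and $h$ does not depend on $W_t$. In coordinates, the averages over these two variables therefore separate:
\[ \langle W_sg,W_th\rangle=\E\sum_{a,b,c=1}^N\alpha_{abc}\,\beta_{abc},\quad\text{where}\quad\alpha_{abc}=E_t\big(\overline{g_b}\,(W_t)_{ac}\big),\quad\beta_{abc}=E_s\big(\overline{(W_s)_{ab}}\,h_c\big). \]
By \eqref{eq:iso}, the entries of $\sqrt N\,W_t$ are orthonormal functions of $W_t$. Bessel's inequality in this variable gives $\sum_{a,c}|\alpha_{abc}|^2\leq E_t(|g_b|^2)/N$ for each $b$. In the same way, $\sum_{a,b}|\beta_{abc}|^2\leq E_s(|h_c|^2)/N$ for each $c$. Using $|\alpha\beta|\leq(|\alpha|^2+|\beta|^2)/2$, we get
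\[ |\langle W_sg,W_th\rangle|\leq\frac{\|g\|^2+\|h\|^2}{2N}\leq\frac{\|F_tf\|^2+\|F_sf\|^2}{2N}. \]
By Lemma \ref{lem:degree}, the sum of these bounds over all ordered pairs $s\neq t$ is at most $dp\|f\|^2/N$. This proves the first claim. The second follows because the $W_s^*$'s also satisfy \eqref{eq:iso}.
\end{proof}

\subsection{Implication for the moments}

\begin{proof}[Proof of Theorem \ref{th:moments}]
Expanding $F_sW_sF_s=(I-E_s)W_s(I-E_s)$ and using \eqref{eq:EWE} gives
\[ W_s=W_sE_s+E_sW_s+F_sW_sF_s. \]
Hence, for $f$ and $g$ of degree at most $p$,
\[ |\langle g,Sf\rangle|\leq\|g\|\,\bigg\|\sum_{s=1}^dW_sE_sf\bigg\|+\bigg\|\sum_{s=1}^dW_s^*E_sg\bigg\|\,\|f\|+\sum_{s=1}^d\|F_sg\|\,\|F_sf\|\leq\Lambda\|g\|\,\|f\|. \]
Here the first two terms are bounded by Lemma \ref{lem:orth}, and the third by the Cauchy--Schwarz inequality and Lemma \ref{lem:degree}. If $f$ has degree at most $p-1$, we may take $g=Sf$ and obtain $\|Sf\|\leq\Lambda\|f\|$. By symmetry, $\|S^*f\|\leq\Lambda\|f\|$ as well.

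Let $T=\cdots SS^*S$ be the alternating product with $p$ factors, so that $T^*T=(S^*S)^p$. The standard basis vectors $e_a$ of $\C^N$, seen as constant functions, have degree $0$. Applying the factors of $T$ one at a time gives $\|Te_a\|\leq\Lambda^p$. Therefore $\E\tr((S^*S)^p)=\sum_{a=1}^N\|Te_a\|^2\leq N\Lambda^{2p}$.
\end{proof}

\section{Optimal \texorpdfstring{$k$}{k}-copy expansion from \texorpdfstring{$2k$}{2k}-designs}
\label{sec:designs}

\subsection{Block decomposition and norm estimate} \hfill\vspace{0.1cm}

We use two textbook facts about continuous finite-dimensional unitary representations of a compact group \cite[Chapter II]{BtD}. First, any such representation is an orthogonal direct sum of irreducible ones. Second, if $\rho$ is irreducible, non-trivial and of dimension $N$, and $U$ is Haar distributed, then the matrix $W=\rho(U)$ satisfies \eqref{eq:iso} in any orthonormal basis. These are Schur's orthogonality relations.

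Apply the first fact to $\pi_k$. The trivial summands span the range of $P^{(k)}$, so in a suitable orthonormal basis
\begin{equation} \label{eq:blocks}
\pi_k(U)-P^{(k)}=0\oplus\rho_1(U)\oplus\cdots\oplus\rho_m(U)\quad\text{for all }U\in U(n).
\end{equation}
The $\rho_j$'s are irreducible and non-trivial, and their dimensions $N_j$ add up to at most $n^{2k}$.

\begin{lemma} \label{lem:blocks}
For each $1\leq j\leq m$, we have $N_j\geq n$. Moreover, if $U$ is drawn from a $2k$-design, then $\rho_j(U)$ satisfies \eqref{eq:iso} with $N=N_j$.
\end{lemma}

\begin{proof}
A diagonal unitary $\mathrm{diag}(z_1,\ldots,z_n)$, acting through $\pi_k$, multiplies each standard basis vector by a monomial $z_1^{w_1}\cdots z_n^{w_n}$, whose weight $w\in\mathbb Z^n$ has sum $0$. The space of $\rho_j$ is invariant, so it is spanned by common eigenvectors of the diagonal unitaries, with weights of this form. One of these weights $w$ is non-zero. Otherwise $\rho_j$ would be trivial on diagonal unitaries, hence on their conjugates, which make up all of $U(n)$. Having sum $0$, this $w$ is not constant. Some value thus occurs in it exactly $r$ times with $0<r<n$, and $w$ has at least $\binom nr\geq n$ distinct rearrangements. Acting with permutation matrices shows that each of them is a weight of $\rho_j$. Eigenvectors with distinct weights are linearly independent, so $N_j\geq n$.

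The entries of $\rho_j(U)$ are linear combinations of those of $\pi_k(U)$. The two expectations in \eqref{eq:iso} are therefore averages of polynomials of bidegrees $(k,k)$ and $(2k,2k)$. They take the same values under a $2k$-design as under $\mu_H$, where Schur's relations apply.
\end{proof}

\begin{theorem} \label{th:main}
Let $n\geq2$ and $k,d\geq1$. Let $U_1,\ldots,U_d$ be drawn independently from a $2k$-design on $U(n)$, and let $X$ be as in \eqref{eq:X}. Set $\delta=\sqrt{k(\log n)(1/\sqrt d+1/n)}$. Then,
\[ \E\|X\|_\infty\leq\frac{2e^{2\delta}}{\sqrt d}\quad\text{and}\quad\P\left(\|X\|_\infty\leq\frac{2e^{3\delta}}{\sqrt d}\right)\geq1-\frac1{n^{2k}}. \]
\end{theorem}

\begin{proof}
Write $L=k\log n$ and $\eta=1/\sqrt d+1/n$, so that $\delta=\sqrt{L\eta}$. By \eqref{eq:blocks}, the matrix $dX$ is the direct sum of $0$ and of the blocks $\sum_s\rho_j(U_s)$. By Lemma \ref{lem:blocks}, Theorem \ref{th:moments} applies to each block, with $N=N_j\geq n$. Summing over $j$, we get for every integer $p\geq1$
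\begin{equation} \label{eq:moment-X}
\E\|X\|_\infty^{2p}\leq\E\tr\left((X^*X)^p\right)\leq n^{2k}\left(\frac2{\sqrt d}\sqrt{1+\frac pn}+\frac pd\right)^{2p}\leq\left(\frac2{\sqrt d}\exp\left(\frac Lp+\frac{p\eta}2\right)\right)^{2p}.
\end{equation}
The last step uses $\sqrt{1+p/n}+p/(2\sqrt d)\leq1+p\eta/2\leq e^{p\eta/2}$.

Choose $p=\lceil\sqrt{L/\eta}\,\rceil$. Since $L\geq\log2$ and $\eta\leq3/2$, we have $\sqrt{L/\eta}\geq1/2$, so $p\leq2\sqrt{L/\eta}$. Both $L/p$ and $p\eta/2$ are then at most $\delta$, and $\E\|X\|_\infty^{2p}\leq(2e^{2\delta}/\sqrt d)^{2p}$. Jensen's inequality gives the bound on the expectation. Markov's inequality gives
\[ \P\left(\|X\|_\infty>\frac{2e^{3\delta}}{\sqrt d}\right)\leq e^{-2p\delta}\leq e^{-2L}=\frac1{n^{2k}}. \qedhere \]
\end{proof}

\subsection{Implication for random quantum channels} \hfill\vspace{0.1cm}

By Theorem \ref{th:main}, the channel $\Phi$ is with high probability an optimal $k$-copy tensor product expander whenever $k\log n=o(\min(\sqrt d,n))$. In particular, we recover \cite[Theorems 2.4 and 3.4, Corollaries 2.5 and 3.5]{Lancien}.

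\begin{corollary} \label{cor:channel}
Fix $k\geq1$ and $\epsilon>0$. Let $n\geq2$ and $d\geq(\log n)^{4+\epsilon}$, and let $\Phi$ be the channel \eqref{eq:Phi} built from $d$ independent samples of a $2k$-design on $U(n)$. Then,
\[ \E\big\|\Phi-\Pi^{(k)}\big\|_\infty\leq\frac2{\sqrt d}\left(1+\frac C{(\log n)^{\epsilon/6}}\right) \]
and
\[ \P\left(\big\|\Phi-\Pi^{(k)}\big\|_\infty\leq\frac2{\sqrt d}\left(1+\frac C{(\log n)^{\epsilon/6}}\right)\right)\geq1-\frac1{n^{2k}}, \]
where $C<\infty$ depends only on $k$ and $\epsilon$. It can be taken to depend only on $k$ when $(\log n)^{3+\epsilon}\leq n^3$, which holds if $d\leq n^3$ or if $n$ is large enough in terms of $\epsilon$.
\end{corollary}

\begin{proof}
Write $\ell=\log n$ and $c=\ell^{1+\epsilon/3}/n$. We have $\ell/\sqrt d\leq\min(1,\ell^{-\epsilon/3})$: for $n\geq3$ this follows from the assumption on $d$, and for $n=2$ from $\ell<1$. Also $\ell/n=c\,\ell^{-\epsilon/3}\leq1$. Hence $\delta\leq\sqrt{2k}$ and $\delta\leq\sqrt{k(1+c)}\,\ell^{-\epsilon/6}$, so that
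\[ e^{3\delta}\leq1+3\delta e^{3\delta}\leq1+\frac{3\sqrt{k(1+c)}\,e^{3\sqrt{2k}}}{\ell^{\epsilon/6}}. \]
The number $c$ is bounded in terms of $\epsilon$ alone, and $c\leq1$ when $\ell^{3+\epsilon}\leq n^3$. We conclude by \eqref{eq:X} and Theorem \ref{th:main}.
\end{proof}

\begin{remark}
The constants in \cite{Lancien} are written without a dependence on $\epsilon$. However, $\epsilon$ is treated as fixed there too: the proofs absorb a term $(\log n)^{3/4}n^{-1/2}$ or $(\log n)^{3/4}n^{-1/4}$ into $(\log n)^{-\epsilon/6}$, whereas we absorb the smaller-order term $(\log n)^{1/2}n^{-1/2}$.

In general this dependence cannot be dropped. Take $n=3$ and Haar distributed $U_s$'s. Since $\pi_k$ contains $\pi_1$, the norm $\|X\|_\infty$ is at least its value for $k=1$. By the central limit theorem for $k=1$, there is thus some $q>0$, independent of $k$, such that $\liminf_{d\to\infty}\P(\|X\|_\infty>3/\sqrt d)\geq q$. If $C$ depended on $k$ only, a failure probability of at most $n^{-k}$ would give $q\leq3^{-k}$ on letting $\epsilon$ and $d$ tend to infinity. This is false for large $k$.
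\end{remark}

\section{Summary and open questions}

The design assumption entered the proof only to give \eqref{eq:iso} in each irreducible block. Once this is known, the number of copies $k$ matters only through the total dimension $n^{2k}$. This is why $k=1$ needs no separate treatment. It is also why $k$ may grow with $n$, as long as $k\log n=o(\min(\sqrt d,n))$, which addresses the question on the growth of $k$ raised in \cite[Section 4]{Lancien}.

The two error terms in \eqref{eq:moment-X} have different origins. The term $p/n$ comes from the cross terms in Lemma \ref{lem:orth}, which are the only reason for asking for a $2k$-design rather than a $k$-design. The term $p/d$ comes from the operators $F_sW_sF_s$, and is what forces $d\gg(\log n)^2$ for fixed $k$. We bounded these operators using nothing but $\|W_s\|_\infty=1$. We do not know whether a finer estimate would give optimal expansion for every $2k$-design as soon as $d\gg\log n$.

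\end{document}
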